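# Following an Input-Driven Leader with Continuous Protocols: The Sharp Hölder Condition

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how regular a distributed control law can be if it makes heterogeneous minimum-phase nonlinear agents follow a linear leader whose input is unknown but has a known bound. Suppose that follower $i$ is $d_i$ hops from the leader in a fixed digraph, and that its relative degree is below the leader's by $m_i\ge0$. For $0<\alpha<1$, with infinite-dimensional controller states allowed, an $\alpha$-Hölder law can achieve asymptotic tracking with bounded states if and only if $\alpha+\alpha^2+\dots+\alpha^{d_i}\le m_i$ for all $i$. When this fails, we find the exact order of the least ultimate error in terms of the Hölder constant, and attain it with finite-dimensional laws. If all $m_i\ge m\ge1$, the largest exponent that can be guaranteed on all leader-rooted graphs is $m/(m+1)$. A finite-dimensional law with a common clock attains it, for each leader trajectory, from almost every initial state.

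## 1. Introduction

A leader with a driving input is harder to follow than an autonomous one, because its present state does not determine its future. Linear protocols give bounded errors [1], and exact tracking is usually obtained with a sign function [2, 3]. Tang [4] formulated the task for heterogeneous nonlinear agents as a cooperative version of model matching [5], assuming that no follower has a larger relative degree than the leader. That paper gives smooth laws that need the leader's input at every node, a discontinuous law that does not, and a continuous approximation that leaves a residual error.

Recent exact designs are still discontinuous. For example, the distributed forms of Levant's differentiator [6] studied in [7] converge in finite time at every order, with a sign function in their last equation. In output regulation, continuous regulators exist for autonomous exosystems under broad conditions [8], whereas smooth finite-dimensional regulators cannot in general be both exact and robust [9]. It is also known that relative degree grows linearly with graph distance in smooth consensus networks [10].

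These results leave a question about the setting of [4]. If no follower knows the leader's input, must an exact protocol be discontinuous, and if not, how regular can it be? To our knowledge this has not been studied. For a fixed graph and a known input bound, our contributions are the following.

- We show that an $\alpha$-Hölder solution exists exactly when
$$r_i+\alpha+\alpha^2+\dots+\alpha^{d_i}\le n\qquad\text{for all }i, \tag{1}$$
where $r_i$ and $n$ are the relative degrees of follower $i$ and of the leader. Thus the $k$-th hop costs $\alpha^k$ derivatives, and the assumption $r_i\le n$ of [4] is the formal case $\alpha=0$. Sufficiency uses controller states in $\ell^\infty$.
- When (1) fails, we determine the optimal trade-off between accuracy and Hölder constant up to constant factors. Finite-dimensional laws attain it from all initial states.
- When $r_i\le n-m$ for all $i$, with $m\ge1$, we give an exact finite-dimensional law of exponent $m/(m+1)$ whose order per agent does not depend on the graph. It converges from almost every initial state, and no larger exponent works on all graphs.

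Section 2 states the problem. Section 3 proves the first two results and Section 4 the third. Examples and conclusions follow in Sections 5 and 6.

## 2. Preliminaries and Problem Formulation

### 2.1 Notation and elementary tools

Throughout, $0<\alpha<1$. Vectors and product spaces carry the maximum norm, $\mathbf e_q$ is a coordinate vector, and $\mathrm{sat}_A$ clips each component to $[-A,A]$. Constants $C$ may change from line to line.

Put $\tau_k=2^{-k}$. Fix a smooth $\chi\ge0$ with compact support in $(0,2)$ and $\sum_{j\in\mathbb Z}\chi(t-j)=1$. Then $\int\chi=1$ and $\chi(1)=1$. Write $\chi_{k,j}(t)=\chi(t/\tau_k-j)$.

If $0<\delta_{k+1}\le\delta_k/2$, splitting the sum at $\delta_k=\rho$ gives
$$\sum_k\delta_k^\alpha\min\{1,\rho/\delta_k\}\le C\rho^\alpha . \tag{2}$$

A *reset at $t_0$* is the term
$$-c_\alpha\chi(t-t_0)\big(\mathrm{sgn}(X)|X|^\alpha+X^3\big),\qquad c_\alpha=\int_0^\infty\frac{dx}{x^\alpha+x^3},$$
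added to the equation of each scalar component $X$ of a state. If no other term acts during $(t_0,t_0+2)$, then $X(t_0+2)=0$ whatever $X(t_0)$ is. This is the usual fixed-time device [11]. The term is nonincreasing in $X$, so adding it to a Lipschitz system preserves forward existence and uniqueness.

### 2.2 Problem formulation

As in [4], the followers $i=1,\dots,N$ are
$$\dot z_i=A_iz_i+f_i(x_i),\qquad y_i^{(r_i)}=u_i+g_i(z_i,x_i),\qquad x_i=(y_i,\dots,y_i^{(r_i-1)}),$$
with $A_i$ Hurwitz, $f_i,g_i$ smooth, and $z_i$ unmeasured. The leader, node $0$, is
$$\dot w=Sw+\mathbf e_nv,\qquad y_0=w_1,$$
with $S$ in companion form, so that $w=(y_0,\dots,y_0^{(n-1)})$. An *input* is a continuous function $v$ with $|v|\le l$, where $l>0$ is known. The tracking errors are $e_i=y_i-y_0$.

Let $\mathcal N_i$ be the set of in-neighbors of $i$ in a fixed digraph, and let $d_i$ be the length of a shortest path from $0$ to $i$.

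**Assumption 1.** Every $d_i$ is finite.

**Assumption 2.** $m_i:=n-r_i\ge0$ for every $i$.

**Assumption 3.** Each $g_i$ is globally Lipschitz in $z_i$, uniformly in $x_i$.

We consider laws
$$u_i=U_i\big(t,\mathbf x_i,(\mathbf x_j)_{j\in\mathcal N_i}\big),\qquad \dot x_i^c=F_i\big(t,\mathbf x_i,(\mathbf x_j)_{j\in\mathcal N_i}\big),$$
where $\mathbf x_0=w$, $\mathbf x_i=(x_i,x_i^c)$, and $x_i^c$ lies in a Banach space. No follower uses $v$. The maps are continuous, and the closed loop must have a unique, complete forward solution from every initial time and state.

A law is *$\alpha$-Hölder* if, on each ball of radius $R$ about the origin, all $U_i$ and $F_i$ are $\alpha$-Hölder in the states with a constant $K_R$ independent of $t$.

The goal is that *all $e_i$ tend to zero, and the closed-loop state is bounded whenever $w$ is bounded*. A law solves the problem *globally* if this holds for all inputs and initial states. A finite-dimensional law solves it *almost globally* if, for each $v$ and $w(0)$, this holds for Lebesgue almost every initial state of the followers and their controllers.

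**Remark 1.** Uniformity in time and boundedness exclude disguised sign functions. The boundary layer $s/(|s|+e^{-t})$ violates the first requirement. If it is rewritten with $e^t$ as a controller state, it violates the second.

All our designs use the same local loop, with the observer for $z_i$ taken from [4]:
$$\dot\xi_i=A_i\xi_i+f_i(x_i),\qquad u_i=-g_i(\xi_i,x_i)+\hat y_{ir_i}-\sum_{q<r_i}\binom{r_i}{q}\big(y_i^{(q)}-\hat y_{iq}\big). \tag{3}$$

**Lemma 1.** *For continuous signals $\hat y_{i0},\dots,\hat y_{ir_i}$, solutions under (3) are complete, and they are bounded if these signals are. If $Y\in C^{r_i}$ and $\hat y_{iq}-Y^{(q)}\to0$ for $q\le r_i$, then $y_i^{(q)}-Y^{(q)}\to0$ for $q<r_i$.*

**Proof.** The difference $z_i-\xi_i$ decays exponentially. By Assumption 3, so does $g_i(z_i,x_i)-g_i(\xi_i,x_i)$. Hence $x_i$ obeys a stable linear equation driven by the $\hat y_{iq}$ and a vanishing term, and it drives the stable equations for $z_i$ and $\xi_i$. In the last case, $(d/dt+1)^{r_i}(y_i-Y)\to0$. ∎

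## 3. Hölder Continuous Model Matching Design

Define
$$\sigma_0=0,\qquad \sigma_d=1+\alpha\sigma_{d-1}=1+\alpha+\dots+\alpha^{d-1},\qquad \gamma=\max\Big\{0,\ \max_i\Big(\alpha-\frac{m_i}{\sigma_{d_i}}\Big)\Big\}.$$
Then $0\le\gamma\le\alpha$, and (1) is equivalent to $\gamma=0$.

We first limit how quickly a maneuver can be felt far from the leader. Suppose $w(t_0)=0$ and $\tau\le1$. The two *tests of length $\tau$* are the leader motions
$$y_0=0\qquad\text{and}\qquad y_0=c_0\tau^n\chi\big(2(t-t_0)/\tau\big),\qquad t\in[t_0,t_0+\tau].$$
Here $c_0>0$ is fixed so that $|v|\le l$ and $|w|\le1$ for all $\tau\le1$. In both tests $w$ and $v$ vanish near the endpoints, so tests can be concatenated. A test is *passed at radius $R$* if, throughout it, the closed-loop state has norm at most $R$ and all $|e_i|\le c_0\tau^n/4$.

**Lemma 2.** *Let $\gamma>0$. For each $R$ there is $c_R\in(0,1]$, independent of the law, with the following property. If $K\ge\max\{1,K_R\}$ and $K\tau^\gamma\le c_R$, then from any time and state with $w=0$, at most one of the two tests of length $\tau$ is passed at radius $R$.*

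**Proof.** Suppose both solutions stay in the ball. Let $E_d$ be the largest difference between them, over the test interval and over the full states of all nodes at distance at least $d$.

On the ball, the right-hand side of each follower has Hölder constant $CK$. The in-neighbors of a node at distance at least $d$ are at distance at least $d-1$. Therefore
$$E_d\le CK\tau E_{d-1}^\alpha\qquad(d\ge1).$$
The two leader states differ by at most $C\tau$, and $K\tau^\alpha\le K\tau^\gamma\le1$. Thus $E_0\le C\tau+C\tau^{1-\alpha}E_0^\alpha$, which implies $E_0\le C\tau$. By induction, $E_d\le C\tau(K\tau^\alpha)^{\sigma_d}$.

Choose $i$ with $m_i=(\alpha-\gamma)\sigma_{d_i}$. The two values of $y_i^{(r_i)}$ differ by at most $CKE_{d_i-1}^\alpha\le C(K\tau^\alpha)^{\sigma_{d_i}}$. After $r_i$ integrations, the two outputs differ by at most
$$C\tau^{r_i}(K\tau^\alpha)^{\sigma_{d_i}}=C\tau^n(K\tau^\gamma)^{\sigma_{d_i}}.$$
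For small $c_R$ this is less than $c_0\tau^n/2$. At the midpoint the two references differ by $c_0\tau^n$, so one of the errors exceeds $c_0\tau^n/4$. ∎

The next design transmits each time scale of the reference at the largest amplitude that this estimate permits.

**Lemma 3.** *Let Assumptions 1–3 hold. For every integer $\bar k\ge0$ there is a finite-dimensional time-periodic law such that:*

1. *$K_R\le C_R2^{\gamma\bar k}$;*
2. *$\limsup_{t\to\infty}|e_i|\le C2^{-n\bar k}$ for all inputs and initial states;*
3. *if $w$ is bounded, so is the closed-loop state, with an ultimate bound determined by $\sup|w|$.*

*The constants and the ultimate bound do not depend on $\bar k$. If $\gamma=0$, one may take $\bar k=\infty$, with states in $\ell^\infty$, $K_R\le C_R$ and $e_i\to0$.*

**Proof.** **Step 1: a causal expansion of $y_0$.** We work at times large enough that all integrals below lie in $t\ge0$. Let $\bar d=\max\{2,d_1,\dots,d_N\}$ and
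$$W_{k,j}=\tau_k^{-1}\int\chi_{k,j-2\bar d}(s)e^{-Ss}w(s)\,ds,\qquad Y_k(t)=\sum_j\chi_{k,j}(t)\,\mathbf e_1^{\mathrm T}e^{St}W_{k,j}.$$
So $Y_k(t)$ is an average of the predictions $\mathbf e_1^{\mathrm T}e^{S(t-s)}w(s)$ with $0\le t-s\le C\tau_k$. Since $\mathbf e_1^{\mathrm T}e^{Ss}\mathbf e_n=O(s^{n-1})$, variation of constants gives
$$|Y_k-y_0|\le C\tau_k^n. \tag{4}$$

A *packet* of level $0$ is a pair $\lambda=(0,j)$, with
$$p_\lambda=e^{Sj}W_{0,j},\qquad \psi_\lambda(t)=\chi_{0,j}(t)\,\mathbf e_1^{\mathrm T}e^{S(t-j)}.$$
A packet of level $k\ge1$ is a triple $\lambda=(k,j,j')$ with $\chi_{k,j}\chi_{k-1,j'}\not\equiv0$, which forces $j-3\le2j'\le j+1$. At every level put $t_\lambda=j\tau_k$. For $k\ge1$, let $T_k=\mathrm{diag}(\tau_k^n,\dots,\tau_k)$ and
$$p_\lambda=T_k^{-1}e^{St_\lambda}(W_{k,j}-W_{k-1,j'}),\qquad \psi_\lambda(t)=\chi_{k,j}(t)\chi_{k-1,j'}(t)\,\mathbf e_1^{\mathrm T}e^{S(t-t_\lambda)}T_k .$$
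Telescoping gives $Y_{\bar k}=\sum\psi_\lambda p_\lambda$, summed over levels at most $\bar k$. At each time, boundedly many $\psi_\lambda$ of each level are nonzero.

The matrices $S_k=\tau_kT_k^{-1}ST_k$ are uniformly bounded, and $e^{Ss}T_k=T_ke^{S_ks/\tau_k}$. Hence
$$|\psi_\lambda^{(q)}|\le C\tau_k^{n-q}\qquad(0\le q\le n). \tag{5}$$

For $k\ge1$, the two averaging kernels in $p_\lambda$ have integral one and are supported in
$$J_\lambda=[(j-4\bar d-3)\tau_k,\ (j-2\bar d+2)\tau_k].$$
Their difference is therefore $-\omega'$ for a smooth $\omega$ supported in $J_\lambda$, with $|\omega|\le1$. Integration by parts yields
$$p_\lambda=\int\kappa_\lambda v\,ds,\qquad \kappa_\lambda(s)=\tau_k^{-1}\omega(s)e^{S_k(j-s/\tau_k)}\mathbf e_n .$$
Here $|\kappa_\lambda|\le C\tau_k^{-1}$ and $|\kappa_\lambda'|\le C\tau_k^{-2}$. In particular, $|p_\lambda|\le A$ for some constant $A$ and all $k\ge1$. By (4) and (5), the full series equals $Y_\infty:=y_0$ and may be differentiated termwise $n-1$ times.

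**Step 2: transmitting the packets.** Give each follower a parent one hop closer to the leader. Put $\beta=\alpha-\gamma$ and $\delta_{d,k}=\tau_k^{1+\beta\sigma_d}$. The recursion for $\sigma_d$ and the inequality $m_i\ge\beta\sigma_{d_i}$ give
$$\delta_{d,k}/\tau_k=\tau_k^{-\gamma}\delta_{d-1,k}^\alpha,\qquad \tau_k^{m_i}\le\tau_k^{-\gamma}\delta_{d_i-1,k}^\alpha. \tag{6}$$

Every follower has registers for the packets of level at most $\bar k$. Packets that differ by a time shift in $(4\bar d+7)\mathbb Z$ share a register. The equation of a register is the sum, over its packets, of the write term given below and a reset at $t_\lambda+2$. Each packet is written and used within $[t_\lambda-4\bar d-3,t_\lambda+2]$. So, after an initial transient, every write starts from zero.

A level-$0$ register is a vector in $\mathbb R^n$, and its *reading* is its content. A register of level $k\ge1$ consists of $X^0,X^1,X^2\in\mathbb R^n$. At distance $d$ its reading is
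$$\mathrm{sat}_A\big(\mathrm{med}(X^0,X^1,X^2)/\delta_{d,k}\big),$$
with the median taken componentwise.

*Distance one.* The level-$0$ write term is $\chi_{0,j-2\bar d}(t)e^{S(j-t)}w$, which stores $p_\lambda$.

For the other levels, the agent runs the filter $\dot\eta=\mathbf e_n^{\mathrm T}Sw+w_n-\eta$. Then $\mu=w_n-\eta$ satisfies $\dot\mu=-\mu+v$. Thus $|\dot\mu|\le3l$ eventually, and $p_\lambda=\int(\kappa_\lambda-\kappa_\lambda')\mu\,ds$.

Choose $M>1+3l(2\bar d+5)$. Let $\mathrm{saw}$ be a Lipschitz, $3M$-periodic function with slope one outside $[0,1]+3M\mathbb Z$. The write term for $X^a$ is
$$\delta_{1,k}\big[\kappa_\lambda(t)\mu-\tau_k\kappa_\lambda'(t)\,\mathrm{saw}(\mu/\tau_k+aM)\big],\qquad a=0,1,2. \tag{7}$$
During $J_\lambda$, the range of $\mu/\tau_k$ has length less than $M-1$. It therefore meets at most one interval of $[0,1]+M\mathbb Z$. For at least two values of $a$, the function $\tau_k\mathrm{saw}(\mu/\tau_k+aM)-\mu$ is then constant on $J_\lambda$. As $\int\kappa_\lambda'=0$, these $X^a$ reach $\delta_{1,k}p_\lambda$. The reading is exactly $p_\lambda$.

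*Distance $d\ge2$.* The write term of each vector in the register is
$$\delta_{d,k}\tau_k^{-1}\chi_{k,j-2(\bar d-d+1)}(t)\times(\text{the parent's reading}). \tag{8}$$
It acts after the parent has finished writing, and it ends by time $t_\lambda$. By induction, after a finite time every reading equals $p_\lambda$ on the support of $\psi_\lambda$.

**Step 3: tracking.** A follower with $d_i\ge2$ uses (3) with
$$\hat y_{iq}=\sum_\lambda\psi_\lambda^{(q)}(t)\times(\text{the parent's reading for }\lambda),\qquad q\le r_i. \tag{9}$$
If $d_i=1$ and $m_i\ge1$, it uses $\hat y_{iq}=w_{q+1}$. If $d_i=1$ and $m_i=0$, it uses (9) with its own readings. In that case $\beta=0$, so $\delta_{1,k}=\delta_{0,k}$.

Eventually (9) equals $Y_{\bar k}^{(q)}$. This includes $\bar k=\infty$, since $\gamma=0$ implies $r_i\le n-1$. Lemma 1 and (4) give claim 2.

If $w$ is bounded, then $\eta$, the registers and the derivatives $Y_{\bar k}^{(q)}$ with $q<n$ have ultimate bounds independent of $\bar k$. By Lemma 1 the same holds for $x_i$, and hence for $z_i$ and $\xi_i$. This is claim 3.

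**Step 4: regularity.** The median is $1$-Lipschitz. So a change of size $\rho$ in the states changes (8), or the second term of (7) when $d=1$, by at most
$$C(\delta_{d,k}/\tau_k)\min\{1,\rho/\delta_{d-1,k}\}\le C2^{\gamma\bar k}\rho^\alpha,$$
by (6). By (5), (6) and (2), it changes (9) by at most
$$C\rho+C\sum_{1\le k\le\bar k}\tau_k^{m_i}\min\{1,\rho/\delta_{d_i-1,k}\}\le C\rho+C2^{\gamma\bar k}\rho^\alpha .$$
The remaining terms are resets or are locally Lipschitz, uniformly in $k$. This proves claim 1, where $2^{\gamma\bar k}$ means $1$ if $\gamma=0$.

The register equations can be solved uniquely forward in time, one coordinate at a time, in order of distance. For $\bar k=\infty$, the level-$k$ write terms are $O(\tau_k^\alpha)$ on bounded sets, and the resets are equicontinuous. The vector field is thus continuous into $\ell^\infty$. The coordinate solutions are uniformly Lipschitz on compact time intervals, so they form a $C^1$ solution in $\ell^\infty$. ∎

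We can now state the main result.

**Theorem 1.** *Under Assumptions 1–3, an $\alpha$-Hölder law with Banach-space controller states solves the problem globally if and only if*
$$\alpha+\alpha^2+\dots+\alpha^{d_i}\le m_i\qquad\text{for all }i.$$
*In that case the law can be chosen time-periodic, with states in $\ell^\infty$.*

**Proof.** Sufficiency is Lemma 3 with $\bar k=\infty$.

For necessity, let $\gamma>0$ and take any $\alpha$-Hölder law. For each integer $R\ge1$, choose a length $\tau(R)$ to which Lemma 2 applies. Let $(R_\nu)_{\nu\ge0}$ contain every positive integer infinitely often. Start with $w(0)=0$. At time $\nu$, apply a test of length $\tau(R_\nu)$ that is not passed at radius $R_\nu$, and keep $w=0$ between tests.

This defines an input with $|w|\le1$. If the resulting solution is bounded by an integer $R$, then $\limsup\max_i|e_i|\ge c_0\tau(R)^n/4>0$. ∎

When (1) fails, the same two lemmas give the best possible accuracy.

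**Theorem 2.** *Let Assumptions 1–3 hold, let $\gamma>0$, and let $K\ge1$.*

*(a) Suppose a law has $K_R\le K$, and its solutions eventually remain in the ball of radius $R$ whenever $|w|\le1$. Then some input with $|w|\le1$ gives $\limsup\max_i|e_i|\ge cK^{-n/\gamma}$. The constant $c>0$ may depend on $R$, but not on $K$ or the law.*

*(b) There is a finite-dimensional time-periodic law with $K_R\le C_RK$ for all $R$, such that $\limsup\max_i|e_i|\le CK^{-n/\gamma}$ for all inputs and initial states. When $|w|\le1$, its solutions eventually remain in a ball of radius $R_0$. The constants $C_R$, $C$ and $R_0$ do not depend on $K$.*

**Proof.** For (a), take $\tau=(c_R/K)^{1/\gamma}$ and apply, at every integer time, a test that is not passed at radius $R$. Eventually each failure is an error greater than $c_0\tau^n/4$. For (b), use Lemma 3 with $\bar k=\lfloor\gamma^{-1}\log_2K\rfloor$. ∎

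**Remark 2.** If some $m_i=0$, no continuous, time-invariant, finite-dimensional law solves the problem, whatever its modulus of continuity. On a ball its vector field is bounded and uniformly continuous. In the proof of Lemma 2 we then have $E_0\le C\tau$, and the two outputs of agent $i$ differ by $o(\tau^n)$. The proof of Theorem 1 applies unchanged.

## 4. Finite-Dimensional Graph-Independent Extension

Since $\alpha+\alpha^2+\cdots=\alpha/(1-\alpha)$, condition (1) holds at every distance exactly when $\alpha\le m_i/(m_i+1)$. We now reach this exponent with finitely many states. In the next two lemmas, $m\ge1$ is an integer and $\alpha=m/(m+1)$.

Let $B$ be the cardinal B-spline of degree $m$, supported on $[0,m+1]$. It is Lipschitz and nonnegative. We use three standard facts [12, 13]:

- **(B1)** $B(t)=2^{-m}\sum_{s=0}^{m+1}\binom{m+1}{s}B(2t-s)$.
- **(B2)** $\sup_j|c_j|\le C\sup_t|\sum_jc_jB(t-j)|$ for bounded sequences $(c_j)$.
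- **(B3)** The map $p\mapsto\sum_jp(j)B(\cdot-j)$ is a bijection of the polynomials of degree less than $m$.

The map in (B3) commutes with integer shifts, and such a polynomial is determined by its values at $-1,\dots,-m$. So there are numbers $b_1,\dots,b_m$ with
$$p(t)=\sum_j\Big(\sum_{s=1}^mb_s\,p(j-s)\Big)B(t-j)\qquad(\deg p<m). \tag{10}$$

Fix $k_0$ with $(4m+3)\tau_{k_0}\le1$. For $k\ge k_0$, let $I_{k,j}$ be the open interval $\big((j-\frac12)\tau_k,(j+m+\frac32)\tau_k\big)$. Given an integer $A$, a *word* is a finitely supported family $a=(a_{k,j})$ of integer *digits* in $[-A,A]$, with $a_{k,j}=0$ unless $I_{k,j}\subset(0,3)$. It represents the signal
$$V_a(t)=\sum_{k,j}a_{k,j}\tau_k^mB(t/\tau_k-j).$$

The first lemma stores all words in one finite-dimensional space. Reusing a coordinate at widely separated scales is the idea behind Assouad's embedding theorem [14].

**Lemma 4.** *There are $C^1$ curves $X_a$, in a space whose dimension depends only on $m$ and $A$, such that $\Phi_a=(\dot X_a,V_a)$ has the following properties.*

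1. *$X_a$ and $\Phi_a$ vanish outside $(0,3)$, and each $\Phi_a$ is Lipschitz.*
2. *$X_a(t)$ and $\Phi_a(t)$ depend only on the digits with $t\in I_{k,j}$.*
3. *$|\Phi_a(t)-\Phi_{a'}(t')|\le C\big(|t-t'|+|X_a(t)-X_{a'}(t')|\big)^\alpha$, with $C$ independent of the words.*

**Proof.** For an interval $I$ of the family, put $\rho_I(t)=\mathrm{dist}(t,\mathbb R\setminus I)$. For $k\ge0$ and $j\in\mathbb Z$, let $\mathcal I_{k,j}$ consist of those $I$ with $4\tau_k\le\rho_I(j\tau_k)\le11\tau_k$.

These sets have uniformly bounded size. A member $I_{k',j'}$ has length at least $8\tau_k$, so $k'\le k+m$. It therefore has an endpoint in $\tau_{k+m+1}\mathbb Z$ within $11\tau_k$ of $j\tau_k$. Endpoints of level $k'$ are odd multiples of $\tau_{k'+1}$, so each point is an endpoint of at most two intervals.

We can thus encode the digits indexed by $\mathcal I_{k,j}$ injectively by an integer *label* $\ell_{k,j}(a)\in[0,A_1]$, with label $0$ when they all vanish. Choose an integer $P\ge3$ with $2^P\ge2A_1+1$. Choose a smooth $\psi:\mathbb R\to[0,1]$, supported in $(-2,2)$ and equal to one on $[-1,1]$. In $\mathbb R^{4P}$ define
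$$X_a(t)=\sum_{k\ge0}\sum_j\ell_{k,j}(a)\,\tau_k^{m+1}\psi(t/\tau_k-j)\,\mathbf e_{(k\bmod P,\ j\bmod4)} .$$

Call $(k,j)$ *active* at $t$ if $|t-j\tau_k|<2\tau_k$. In that case
$$2\tau_k<\rho_I(t)<13\tau_k\qquad\text{for all }I\in\mathcal I_{k,j}. \tag{11}$$
Also, $B(t/\tau_k-j)\ne0$ implies $\rho_{I_{k,j}}(t)\ge\tau_k/2$. These facts give claim 2 and the vanishing in claim 1.

By (11), each nonzero digit enters boundedly many active labels at any time. Each term of $X_a$ has second derivative $O(\tau_k^{m-1})$. For a fixed word, the partial sums therefore have uniformly bounded second derivatives, so $\Phi_a$ is Lipschitz.

For claim 3, first let $t=t'$. Let $D$ be the largest $\rho_I(t)$ among the intervals whose digits differ in $a$ and $a'$. If $D=0$ or the words coincide, claim 2 applies. Otherwise, only terms with $\tau_k\le2D$ contribute to the difference, and so
$$|\Phi_a(t)-\Phi_{a'}(t)|\le CD^m.$$

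Choose $k$ with $5\tau_k\le D<10\tau_k$, and $j$ with $|t-j\tau_k|\le\tau_k$. The interval attaining $D$ belongs to $\mathcal I_{k,j}$. Hence the two labels at $(k,j)$ differ, and $\psi(t/\tau_k-j)=1$.

By (11), every differing active label has level at least $k-2$. Any other such label in the same coordinate therefore has level $k+P,k+2P,\dots$, with at most one per level. It follows that
$$|X_a(t)-X_{a'}(t)|\ge\tau_k^{m+1}\Big(1-A_1\sum_{s\ge1}2^{-sP}\Big)\ge\tfrac12(D/10)^{m+1}.$$
This proves claim 3 at equal times.

Finally, the level-$k$ part of $\Phi_a$ is $O(\tau_k^m)$ and has Lipschitz constant $O(\tau_k^{m-1})$. Uniformly in $a$, the curve $X_a$ is therefore Lipschitz, and $\Phi_a$ is $\alpha$-Hölder by (2). The case $t\ne t'$ follows from the triangle inequality. ∎

Next we make a differential equation choose the correct word. Time will enter only through the bounded clock
$$\Omega(t)=\big(\cos(2\pi t/5),\ \sin(2\pi t/5),\ e^{-t}\big).$$

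**Lemma 5.** *For each $L>0$ there is a finite-dimensional system*
$$\dot Z=F(\Omega(t),Z,\theta,\varphi),\qquad\hat\varphi=H(\Omega(t),Z),$$
*with a constant parameter $\theta\in\mathbb R$ and a scalar input $\varphi$, that has the following properties.*

1. *$H$ is bounded and $\alpha$-Hölder. Uniformly on bounded sets, $F$ is $\alpha$-Hölder in $(\Omega,Z,\theta)$ and Lipschitz in $\varphi$.*
2. *For continuous $\varphi$, forward solutions are unique and bounded.*
3. *Suppose $\varphi-\varphi^0\to0$, where $\varphi^0\in C^m$ and its derivatives of orders $0,\dots,m$ are bounded by $L$. Then $\hat\varphi-\varphi^0\to0$ for almost every $\theta$ and every $Z(0)$.*

**Proof.** For each integer $\nu\ge0$, we reproduce $g(t)=\chi(t)\varphi^0(\nu+t)$ during the *window* $[\nu,\nu+3]$. In Steps 1 and 2, $t$ is measured from the start of the window. Put $\bar k=k_0+\nu$ and $h=\tau_{\bar k}/2$.

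**Step 1: from samples to a word.** Take any numbers $\tilde g(sh)$, $s\in\mathbb Z$, that vanish unless $0<sh<2$. For $k_0\le k\le\bar k$ put
$$c_{k,j}=\Big\lfloor\tau_k^{-m}\sum_{s=1}^mb_s\,\tilde g\big((j-s)\tau_k\big)\Big\rfloor,\qquad G_k(t)=\sum_jc_{k,j}\tau_k^mB(t/\tau_k-j),$$
and put $c_{k_0-1,j}=0$. By (B1), the coefficient of $\tau_k^mB(t/\tau_k-j)$ in $G_k-G_{k-1}$ is the integer
$$c_{k,j}-\sum_{j'}\binom{m+1}{j-2j'}c_{k-1,j'}.$$
Let $a_{k,j}$ be this integer clipped to $[-A,A]$. It can be nonzero only if $j\ge2$ and $j\tau_k<2+(3m+1)\tau_k$, so $a$ is a word. It uses only samples at times up to $(j-1)\tau_k$. By Lemma 4,
$$\Phi_a(t)\text{ depends only on the samples with }(s+1)h\le t. \tag{12}$$

Suppose that $|\tilde g-g|\le\epsilon\le\tau_{k_0}^m$ at the sample times. Taylor's formula and (10) give $|G_k-g|\le C(\tau_k^m+\epsilon)$. By (B2), we can fix $A$, depending only on $m$ and $L$, so that no clipping occurs at levels with $\tau_k^m\ge\epsilon$. The remaining levels contribute $O(\epsilon)$. Hence
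$$|V_a-g|\le C(\epsilon+h^m). \tag{13}$$

**Step 2: recording the samples.** Let $\pi_s(t)=\frac4h\chi\big(4(t-sh)/h\big)$. This pulse has integral one and is supported in $(sh,sh+h/2)$. Put $\bar q=\lceil2(L+1)/h^2\rceil+\nu+1$.

Choose a Lipschitz function $Q$ with $|Q|\le\bar q$, such that $Q(x)=\lfloor x\rfloor$ whenever $|x|\le\bar q-1$ and $\mathrm{dist}(x,\mathbb Z)\ge h^2$. Starting from zero, consider
$$\begin{aligned}
\dot\zeta_1&=\sum_{0\le sh<2}\pi_s(t)\,\chi(t)\,\mathrm{sat}_{L+1}(\varphi),\\
\dot\zeta_2&=\sum_{0\le sh<2}\pi_s(t-h/2)\,(4\bar q+1)^{-s}\,Q(\zeta_1/h+\theta).
\end{aligned} \tag{14}$$
On $[sh+h/2,(s+1)h]$, the state $\zeta_1$ has a constant value $\bar\zeta_s$ that does not depend on $\theta$.

Call the window *good* if $|\theta|\le\nu$ and $\mathrm{dist}(\bar\zeta_s/h+\theta,\mathbb Z)\ge h^2$ for all $s$. In each unit interval of $\theta$, the second condition fails on a set of measure at most $4h$. These bounds are summable in $\nu$. By the Borel–Cantelli lemma, for almost every $\theta$ all late windows are good.

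In a good window, the numbers $q_s=Q(\bar\zeta_s/h+\theta)$ are integers in $[-\bar q,\bar q]$. Every such list $q$ determines a curve $\zeta_2=\zeta^q(t)$. It also determines a word $a(q)$ through Step 1, with
$$\tilde g(sh)=h(q_s-q_{s-1})\qquad(0<sh<2).$$
For the list actually produced, the sample error is at most $Ch+\sup_{[\nu,\nu+2]}|\varphi-\varphi^0|$. This tends to zero as $\nu\to\infty$.

If two lists first differ at index $s$, their curves $\zeta^q$ differ by at least $\frac12(4\bar q+1)^{-s}$ for $t\ge(s+1)h$. Together with (12), this gives a constant $c_\nu>0$ such that
$$\Phi_{a(q)}(t)\ne\Phi_{a(q')}(t)\quad\Longrightarrow\quad|\zeta^q(t)-\zeta^{q'}(t)|\ge c_\nu. \tag{15}$$

**Step 3: scaling the record.** We now build one unit, serving the windows $\nu=0,5,10,\dots$. All its states are reset during the *rests* $[\nu+3,\nu+5]$.

Write the right-hand side of (14) as $\Psi_\nu(\Omega_3,\zeta,\theta,\varphi)$, extended by zero outside its window. It is bounded and globally Lipschitz. The unit stores $\varepsilon_\nu\zeta$ in place of $\zeta$, and so uses the field $\varepsilon_\nu\Psi_\nu(\Omega_3,\zeta/\varepsilon_\nu,\theta,\varphi)$.

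For fixed $\nu$, this field has $\alpha$-Hölder norm $O(\varepsilon_\nu^{1-\alpha})$ and Lipschitz constant $O(\varepsilon_\nu)$ in $\varphi$. Choose $\varepsilon_\nu>0$ so that both are at most $2^{-\nu}$. The equation for $\zeta$ is the sum of these fields and the resets. It has the regularity in claim 1.

**Step 4: steering the curve.** Define a function $\Phi$ on a set $\Gamma$ of triples $(\Omega,X,\zeta_2)$ as follows.

- For each window of the unit, each list $q$ and each $t\in[0,3]$, assign the value $\Phi_{a(q)}(t)$ to the point $\big(\Omega(\nu+t),X_{a(q)}(t),\varepsilon_\nu\zeta^q(t)\big)$.
- Assign the value $0$ to every point whose clock belongs to a rest.

By Lemma 4, $\Phi$ is well defined, bounded and $\alpha$-Hölder, with some constant $C_*$. Indeed, on $[0,3]$ the first two clock coordinates determine $t$ in a Lipschitz way, and $|\Phi_a(t)|\le C\min\{t,3-t\}^\alpha$.

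Moreover, $\Phi$ is Lipschitz on the part of $\Gamma$ with time at most $T$, for each $T$. That part involves finitely many Lipschitz curves, whose values vanish at the ends of their windows. They are compared at equal times by (15), and $\Omega$ is bi-Lipschitz on $[0,T]$. Points with time at least $T+1$ lie at a positive distance from that part. Therefore
$$\Lambda(p)=\sup_{p'\in\Gamma\setminus\{p\}}\frac{|\Phi(p)-\Phi(p')|}{|p-p'|}$$
is bounded on it.

Extend each component of $\Phi$ by a variant of McShane's formula [15]:
$$\tilde\Phi(x)=\inf_{p\in\Gamma}\Big[\Phi(p)+\min\big\{C_*|x-p|^\alpha,\ \Lambda(p)|x-p|\big\}\Big].$$
Then clip it at $\sup|\Phi|$. The result equals $\Phi$ on $\Gamma$. It is $\alpha$-Hölder, because each minimum is a concave nondecreasing function of $|x-p|$ bounded by $C_*|x-p|^\alpha$.

It is also Lipschitz in $(X,\zeta_2)$, uniformly for clocks $\Omega(t)$ with $t\le T$. For points $p$ with time at most $T+1$, the number $\Lambda(p)$ is bounded. For the other points, $|x-p|$ is bounded below, which bounds the slope of the minimum.

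Write $\tilde\Phi=(\tilde\Phi_1,\tilde\Phi_2)$, matching $\Phi_a=(\dot X_a,V_a)$. Let $\dot X$ be $\tilde\Phi_1(\Omega,X,\zeta_2)$ plus the resets, and let the output be $\tilde\Phi_2$. Apart from the resets, the field of the unit is bounded, and it is Lipschitz in the state on compact time intervals. This gives claims 1 and 2.

Only the resets act during a rest, so each window after the first starts from $X=0$ and $\zeta=0$. In a good window, $X_{a(q)}$ solves the equation for $X$. By uniqueness it is the solution, and the output is $V_{a(q)}$. During rests the output is zero.

Take five such units, one for each residue of $\nu$ modulo $5$, and add their outputs. Claim 3 follows from (13) and $\sum_\nu\chi(t-\nu)=1$. ∎

**Remark 3.** Clocked differential equations have long been used to imitate digital machines [16]. Continuous machines have undecided states near their thresholds [17]. Here the dither $\theta$ ensures that, almost surely, only finitely many windows are affected.

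**Theorem 3.** *Let Assumptions 1–3 hold.*

*(a) If $m_i\ge m\ge1$ for all $i$, a finite-dimensional $\frac m{m+1}$-Hölder law solves the problem almost globally. It depends on time only through $\Omega(t)$, with the same exponent. Each follower needs to know only its parent in a spanning tree rooted at the leader. Its order and Hölder bounds do not depend on the graph.*

*(b) If (1) fails, no finite-dimensional $\alpha$-Hölder law solves the problem almost globally. In particular, every $\alpha\in(\frac m{m+1},1)$ fails on sufficiently long paths of followers with $m_i=m$.*

**Proof.** (a) Choose $l_0$ so that $\bar S=S+l_0\mathbf e_1^{\mathrm T}$ is Hurwitz. Let $\dot{\bar w}=\bar S\bar w+\mathbf e_nv$, with $\bar w(0)=0$. For $q\le n+1-m$ we have $\mathbf e_q^{\mathrm T}\bar S^k\mathbf e_n=0$ whenever $k\le m-2$. So these components $\bar w_q$ are $C^m$, with derivatives of orders $0,\dots,m$ bounded by a constant $L$ that does not depend on $v$.

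For these $q$, follower $i$ forms estimates $\hat w_q^i$, defined below, and runs
$$\dot\eta^i=S\eta^i+l_0(\eta_1^i-\hat w_1^i),\qquad \dot Z_q^i=F\big(\Omega,Z_q^i,\theta_q^i,\hat w_q^i-\eta_q^i\big),\qquad\dot\theta_q^i=0 .$$
If its parent is the leader, $\hat w_q^i=w_q$. If its parent is a follower $j$, then
$$\hat w_q^i=\eta_q^j+H(\Omega,Z_q^j).$$
It applies (3) with $\hat y_{iq}=\hat w_{q+1}^i$, which is possible because $r_i\le n-m$.

Since $F$ is Lipschitz in its last argument, the law has exponent $m/(m+1)$. It is a cascade along the tree, so solutions are unique and complete. They are bounded when $w$ is, because $H$ is bounded and $\bar S$ is Hurwitz.

Fix the leader trajectory, and suppose that $\hat w_q^i-w_q\to0$ for all the relevant $q$. We have
$$\tfrac d{dt}(w-\eta^i-\bar w)=\bar S(w-\eta^i-\bar w)+l_0(\hat w_1^i-w_1).$$
So the input of $Z_q^i$ is $\bar w_q+o(1)$, and it does not depend on $\theta^i$. By Lemma 5, for almost every $\theta^i$ the estimates of all children of $i$ also converge.

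Solutions depend continuously on initial states, so these convergence events are Borel sets. Fubini's theorem and induction along the tree show that all estimates converge from almost every initial state. Lemma 1 gives $e_i\to0$.

(b) Use the test schedule from the proof of Theorem 1, but choose between the two tests by independent fair coins. For integers $R$ and $T$, let $\mathcal B_{R,T}$ be the set of pairs (initial state, coin sequence) whose solution stays in the ball of radius $R$ and passes every test with $\nu\ge T$ and $R_\nu=R$. This set is closed, by continuous dependence.

Fix an initial state. By Lemma 2, each of these infinitely many tests is passed with conditional probability at most $1/2$. So the corresponding section of $\mathcal B_{R,T}$ has probability zero.

Every bounded solution with vanishing errors belongs to some $\mathcal B_{R,T}$. By Fubini's theorem, there is a coin sequence for which the goal fails from almost every initial state. The last assertion holds because $\alpha/(1-\alpha)>m$. ∎

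**Remark 4.** The clock $\Omega$ is generated by a three-dimensional linear system with a prescribed initial value. Adding that system to each controller makes the law in (a) time-invariant, with a Hölder right-hand side and bounded clock states. Unlike the adaptive law of [4], it requires the bound $l$.

## 5. Examples

The example in [4] has a double-integrator leader. Two of its followers, a damped oscillator and a Van der Pol oscillator, have relative degree two. Their surplus $m_i$ is zero, so $\gamma=\alpha$. By Remark 2, no continuous, time-invariant, finite-dimensional law can replace the sign function used there. By Theorem 2, the best ultimate error with Hölder constant $K$ has order $K^{-2/\alpha}$.

Now keep the leader, and place $N$ copies of the FitzHugh–Nagumo agent of [4] on a path:
$$\dot z_i=-z_i+y_i,\qquad\dot y_i=-y_i(y_i-1)^2-z_i+u_i .$$
Here $m_i=1$ and $d_i=i$. By Theorem 1, the largest exponent is the root of $\alpha+\dots+\alpha^N=1$.

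| $N$ | 2 | 3 | 4 | $\to\infty$ |
|---|---|---|---|---|
| largest $\alpha$ | $(\sqrt5-1)/2\approx0.618$ | $\approx0.544$ | $\approx0.519$ | $1/2$ |

For $N=2$ and $\alpha=2/3$ we get $\gamma=1/15$, so the optimal error has order $K^{-30}$. For every $N$, Theorem 3 gives a finite-dimensional $\frac12$-Hölder law that tracks exactly from almost every initial state.

## 6. Conclusions

For a leader with an unknown input of known bound, relative degree, distance and controller regularity are linked by the sharp condition $r_i+\alpha+\dots+\alpha^{d_i}\le n$, provided infinite-dimensional controller states are allowed. Finite-dimensional laws attain the optimal order of error beyond this threshold. They also attain the optimal graph-independent exponent $m/(m+1)$ almost globally.

The exact designs use arbitrarily fine scales, so they establish limits of performance and are not meant for direct implementation. We have not determined whether the null set in Theorem 3 can be removed, or whether finite-dimensional laws can track exactly up to the threshold (1) on a given graph.

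## References

1. Y. Hong, J. Hu and L. Gao, "Tracking control for multi-agent consensus with an active leader and variable topology," *Automatica*, vol. 42, 2006.
2. Y. Cao and W. Ren, "Distributed coordinated tracking with reduced interaction via a variable structure approach," *IEEE Trans. Automat. Control*, vol. 57, 2012.
3. Z. Li, X. Liu, W. Ren and L. Xie, "Distributed tracking control for linear multiagent systems with a leader of bounded unknown input," *IEEE Trans. Automat. Control*, vol. 58, 2013.
4. Y. Tang, "Coordination of heterogeneous nonlinear multi-agent systems with prescribed behaviors," arXiv:1610.01553, 2016.
5. M. D. Di Benedetto and A. Isidori, "The matching of nonlinear models via dynamic state feedback," *SIAM J. Control Optim.*, vol. 24, 1986.
6. A. Levant, "Higher-order sliding modes, differentiation and output-feedback control," *Int. J. Control*, vol. 76, 2003.
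7. R. Aldana-López, "Abstract homogeneous chains: a Lyapunov framework for high-order sliding modes in multi-agent systems," arXiv:2609.12250, 2026.
8. L. Marconi, L. Praly and A. Isidori, "Output stabilization via nonlinear Luenberger observers," *SIAM J. Control Optim.*, vol. 45, 2007.
9. M. Bin, D. Astolfi and L. Marconi, "About robustness of control systems embedding an internal model," arXiv:2010.08794, 2020.
10. D. Zelazo and T. Faulwasser, "Differential flatness of nonlinear consensus networks: a graph-theoretic perspective," arXiv:2611.12562, 2026.
11. A. Polyakov, "Nonlinear feedback design for fixed-time stabilization of linear control systems," *IEEE Trans. Automat. Control*, vol. 57, 2012.
12. C. de Boor, *A Practical Guide to Splines*, revised ed., Springer, 2001.
13. C. K. Chui, *An Introduction to Wavelets*, Academic Press, 1992.
14. P. Assouad, "Plongements lipschitziens dans $\mathbb R^n$," *Bull. Soc. Math. France*, vol. 111, 1983.
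15. E. J. McShane, "Extension of range of functions," *Bull. Amer. Math. Soc.*, vol. 40, 1934.
16. M. S. Branicky, "Universal computation and other capabilities of hybrid and continuous dynamical systems," *Theoret. Comput. Sci.*, vol. 138, 1995.
17. L. R. Marino, "General theory of metastable operation," *IEEE Trans. Comput.*, vol. C-30, 1981.
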